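\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\U}{\mathcal{U}}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{A Short Existence Proof for Link Prediction over Graphical Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Alpago, Zorzi and Ferrante detect new edges in an ARMA graphical model by
minimizing a regularized log-determinant functional over an open, unbounded set.
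Their main theorem says that the minimizer exists and is unique. We give a short
proof based on one observation: the points at which the radial derivative of the
functional is nonpositive form a compact subset of the open domain. Every other
point can be scaled into this set at a lower cost. The functional is never
extended to the boundary, and its growth at infinity is never estimated. The
proof works under a condition on the data which is also necessary, so it covers
every instance in which the conclusion is true.
\end{abstract}

\section{Introduction}\label{sec:intro}
When the interactions among the agents of a network evolve, one would like to
infer from fresh measurements which connections have been created. This is the
\emph{positive link prediction} (PLP) problem. Alpago, Zorzi and Ferrante
\cite{AZF} study it for graphical models of Gaussian time series
\cite{Dahlhaus}, building on the identification methods of \cite{SV,ALW}. The
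old network enters as a prior spectral density $\Psi$. The new one is described
by $(\Psi^{-1}+Q)^{-1}$, where the pseudo-polynomial $Q$ minimizes a regularized
convex functional $\J_\Psi$. The result on which the method rests,
\cite[Theorem~1]{AZF}, is that $\J_\Psi$ has exactly one minimizer on the open
set where $\Psi^{-1}+Q>0$.

The difficulty is existence. The functional is not a barrier for its domain:
a logarithmic singularity is integrable, so $\J_\Psi$ may stay finite as $Q$
approaches the boundary. The usual remedy, which goes back to Byrnes, Gusev and
Lindquist \cite{BGL}, has three stages. One extends the functional to the closure
of the domain, proves that it is coercive by comparing its linear and logarithmic
terms, and excludes boundary minimizers through an infinite one-sided derivative.
This is the route of \cite{AZF} and, for the functional without regularization,
of Ferrante, Masiero and Pavon \cite[Sec.~V]{FMP}. The shortest earlier treatment
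known to us, again without regularization, is that of Georgiou and Lindquist
\cite[Lemmas~5--7]{GL}. It too works with an extended-valued functional on the
closure, and it combines a lower bound from duality with a growth comparison.

We replace the three stages by a single compactness lemma. Although $\J_\Psi$
is not a barrier, \emph{its radial derivative is}. The inequality saying that
this derivative is nonpositive contains no logarithm, and it keeps $Q$ away from
infinity and from the boundary at once. The nonsmooth regularizer needs no
separate treatment, because it is linear along rays.

The tools are classical. The non-integrability of the reciprocal of a Lipschitz
function with a zero is the standard mechanism behind interior solutions
\cite{BGL,BL}. Bounds obtained by pairing the moments with the multiplier itself
occur in the study of moment maps \cite{BL,Georgiou} and in static covariance
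selection \cite{dABE}. A derivative similar to ours is evaluated at boundary
points in \cite[Eq.~(38)]{FMP}, and restricting a variational problem by means of
its radial derivative is an idea of Nehari \cite{Nehari}. Finally, the
normalization and Fatou arguments that we use are familiar for functionals
involving the trace of an inverse \cite{ZFKZ,ZZ}. Indeed, without regularization
our radial derivative is, up to scaling and a constant, the dual function
\cite[Eq.~(4.20)]{ZFKZ} with $\nu=2$. Our contribution is to reduce the
log-determinant problem to this easier situation.

Section~\ref{sec:notation} fixes the notation, and Section~\ref{sec:PLP} states
the optimization problems and the condition on the data.
Section~\ref{sec:existence} contains the whole proof. Two complements are given
in Section~\ref{sec:compl}, and Section~\ref{sec:conc} concludes.

\section{Notation and Background}\label{sec:notation}
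\subsection{Notation}
Functions are defined on the unit circle $\TT$, and $\int F$ means
$\int_{-\pi}^{\pi}F(e^{i\theta})\,d\theta/2\pi$. For a Hermitian-valued $F$, the
inequalities $F\ge0$ and $F>0$ mean pointwise positive semidefiniteness and
definiteness. The set $\mathcal S_m^+$ consists of the essentially bounded,
Hermitian $m\times m$ functions $F$ such that $F\ge\alpha I_m$ a.e.\ for some
$\alpha>0$. The space
\[
\PP_{m,n}:=\Big\{P=\sum_{k=-n}^{n}P_k\,e^{-i\theta k}:\
P_{-k}=P_k^\top\in\RR^{m\times m}\Big\}
\]
has finite dimension, so the choice of a norm is immaterial. We let $\|P\|$ be
the maximum over $\TT$ of the spectral norm. For a set $\Omega$ of index pairs,
$\mathsf P_\Omega$ replaces by zero the entries of a matrix outside $\Omega$.

\subsection{Preliminaries on Graphical Models}
Consider an $\RR^m$-valued stationary Gaussian process with spectral density
$\Phi\in\mathcal S_m^+$. Two of its components $p\neq q$ are conditionally
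independent given the others exactly when $(\Phi^{-1})_{pq}$ vanishes identically
\cite{Dahlhaus}. The graph of the process is therefore identified with the
support of $\Phi^{-1}$, a symmetric subset of $\{1,\dots,m\}^2$ which contains
the diagonal.

\section{Parametric Positive Link Prediction}\label{sec:PLP}
We adopt the setting of \cite{AZF}. The prior $\Psi\in\mathcal S_m^+$ is the
rational spectral density of a real process with graph $\Omega_\sigma$. Its
inverse is rational, has no poles on $\TT$ and belongs to $\mathcal S_m^+$. Hence
\begin{equation}\label{eq:prior}
\Psi^{-1}\text{ is Lipschitz in }\theta,\qquad
\Psi^{-1}\ge aI_m\ \text{ for some }a>0.
\end{equation}
Observations $\mathsf y(1),\dots,\mathsf y(N)\in\RR^m$ of the new network give
the sample covariances and the truncated periodogram
\[
\hat R_k=\hat R_{-k}^\top=\frac1N\sum_{t=k+1}^{N}\mathsf y(t)\,\mathsf y(t-k)^\top
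\quad(k\ge0),\qquad
\hat\Phi_n=\sum_{k=-n}^{n}\hat R_k\,e^{-i\theta k}.
\]
If the new graph $\Omega_\tau\supseteq\Omega_\sigma$ is known, the new spectrum
is selected by means of the Itakura--Saito divergence
\[
\D(\Phi\|\Psi):=\frac12\int\big[\tr(\Psi^{-1}\Phi)-\log\det(\Psi^{-1}\Phi)-m\big].
\]
(The index in \cite{AZF} differs from this one by an additive constant.) Applying
$x-1-\log x\ge0$ to the eigenvalues of $\Psi^{-1}\Phi$ shows that
$\D(\Phi\|\Psi)\ge0$, with equality only if $\Phi=\Psi$ a.e.

\begin{problem}[Link selection]\label{pb:sel}
Minimize $\D(\Phi\|\Psi)$ over $\Phi\in\mathcal S_m^+$ subject to
\begin{equation}\label{eq:mom}
\mathsf P_{\Omega_\tau}\Big(\int e^{i\theta k}\,\Phi-\hat R_k\Big)=0,
\qquad k=0,\dots,n.
\end{equation}
\end{problem}

If $\Omega_\tau$ is unknown, new edges are penalized with a weight $\lambda>0$.
Put
\begin{align*}
h_\sigma^\infty(Q)&:=\sum_{(p,q)\notin\Omega_\sigma,\ p<q}\
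\max_{|k|\le n}|(Q_k)_{pq}|,\\
g(Q)&:=\int\tr(Q\,\hat\Phi_n)+\lambda\,h_\sigma^\infty(Q).
\end{align*}
The function $g$ is a linear form plus a seminorm. Thus it is continuous, convex
and subadditive, and $g(tQ)=t\,g(Q)$ for $t\ge0$.

\begin{problem}[Link prediction]\label{pb:pred}
Minimize
\[
\J_\Psi(Q):=g(Q)-\int\log\det(\Psi^{-1}+Q)
\]
over $\Q_\Psi^+:=\{Q\in\PP_{m,n}:\ \Psi^{-1}+Q>0\text{ on }\TT\}$.
\end{problem}

Some nondegeneracy of the data is indispensable: if all the observations are
zero, then $\J_\Psi(tI_m)\to-\infty$ as $t\to\infty$. We shall see that the exact
requirement is
\begin{equation}\tag{C}\label{eq:C}
g(P)>0\quad\text{for every nonzero $P\in\PP_{m,n}$ with $P\ge0$.}
\end{equation}

\begin{remark}\label{rmk:feas}
No hypothesis on the data appears in the statement of \cite[Theorem~1]{AZF}, but
its proof treats the smallest eigenvalue of $\hat\Phi_n$ as positive. In that
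case \eqref{eq:C} is immediate. More generally, suppose that some
$\Phi\in\mathcal S_m^+$ has the covariances $\hat R_0,\dots,\hat R_n$, as the PLP
formulation \cite[Problem~1]{AZF} requires. Then
$g(P)\ge\int\tr(P\hat\Phi_n)=\int\tr(P\Phi)>0$ for every nonzero $P\ge0$, and
\eqref{eq:C} holds.
\end{remark}

\section{Existence and Uniqueness of the Solution}\label{sec:existence}
The plan is to move each $Q$ towards the origin, that is, towards the prior, for
as long as this lowers the cost, and to check that the points where one stops
form a compact set.

The set $\Q_\Psi^+$ is open and convex, and it contains $0$. On it we define
\[
r(Q):=\int\tr\big[\Psi^{-1}(\Psi^{-1}+Q)^{-1}\big]>0 .
\]
Near any point of $\Q_\Psi^+$ the matrices $\Psi^{-1}+Q$ are uniformly positive
definite. So $r$ and $\J_\Psi$ are continuous, and the integrals may be
differentiated under the integral sign. For $Q\in\Q_\Psi^+$ and $0<t\le1$,
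writing $tQ=(\Psi^{-1}+tQ)-\Psi^{-1}$, we find
\begin{equation}\label{eq:radial}
t\,\frac{d}{dt}\J_\Psi(tQ)
=g(tQ)-\int\tr\big[tQ\,(\Psi^{-1}+tQ)^{-1}\big]
=g(tQ)+r(tQ)-m .
\end{equation}
This leads us to the set
\[
\K:=\{Q\in\Q_\Psi^+:\ g(Q)+r(Q)\le m\},
\]
which contains $0$ because $r(0)=m$.

\begin{lemma}\label{lem:K}
If \eqref{eq:C} holds, then $\K$ is compact.
\end{lemma}
\begin{IEEEproof}
\emph{The term $g$ makes $\K$ bounded.} Every $Q\in\K$ satisfies
$Q\ge-\Psi^{-1}$ and $g(Q)\le m$. If $Q^{(j)}\in\K$ and $\|Q^{(j)}\|\to\infty$,
then a subsequence of $Q^{(j)}/\|Q^{(j)}\|$ converges to some $P$ with $\|P\|=1$,
$P\ge0$ and $g(P)\le0$. This contradicts \eqref{eq:C}.

\emph{The term $r$ makes $\K$ closed.} Let $Q^{(j)}\in\K$ converge to
$Q\in\PP_{m,n}$. Fix a unit vector $v\in\CC^m$ and put
$f:=v^*(\Psi^{-1}+Q)v\ge0$. For any matrix $X>0$ we have
$\tr(\Psi^{-1}X^{-1})\ge a\tr(X^{-1})\ge a/(v^*Xv)$. Taking
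$X=\Psi^{-1}+Q^{(j)}$ and using Fatou's lemma, we get
\[
\int\frac af\ \le\ \liminf_{j\to\infty}r(Q^{(j)})\ \le\ m-g(Q)\ <\ \infty .
\]
By \eqref{eq:prior}, $f$ is Lipschitz. A zero at $\theta_0$ would give
$f\le L|\theta-\theta_0|$ for some $L>0$, and the integral would diverge. Hence
$f>0$ on $\TT$. Since $v$ is arbitrary, $Q\in\Q_\Psi^+$, and then $Q\in\K$ by
continuity of $g+r$.
\end{IEEEproof}

\medskip
The main theorem now follows.

\begin{theorem}\label{thm:main}
If \eqref{eq:C} holds, then Problem~\ref{pb:pred} has exactly one solution
$Q_o\in\Q_\Psi^+$. If \eqref{eq:C} fails, it has none.
\end{theorem}
\begin{IEEEproof}
Assume \eqref{eq:C}. By Lemma~\ref{lem:K}, $\J_\Psi$ attains its minimum over
$\K$ at some $Q_o$. Given $Q\in\Q_\Psi^+$, let $s$ be the largest $t\in[0,1]$
with $tQ\in\K$. It exists because $\K$ is closed and contains $0$. For $s<t\le1$
the right-hand side of \eqref{eq:radial} is positive, so
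\[
\J_\Psi(Q)\ge\J_\Psi(sQ)\ge\J_\Psi(Q_o).
\]
Thus $Q_o$ is a minimizer over all of $\Q_\Psi^+$. It is the only one because
$\J_\Psi$ is strictly convex: $g$ is convex, $-\log\det$ is strictly convex on
positive definite matrices, and distinct elements of $\PP_{m,n}$ differ on an arc.

If \eqref{eq:C} fails, take a nonzero $P\ge0$ with $g(P)\le0$. For any
$Q\in\Q_\Psi^+$ we have $Q+P\in\Q_\Psi^+$ and $g(Q+P)\le g(Q)$. Moreover
$\det(\Psi^{-1}+Q+P)\ge\det(\Psi^{-1}+Q)$, strictly wherever $P\ne0$. Hence
$\J_\Psi(Q+P)<\J_\Psi(Q)$, and no $Q$ is optimal.
\end{IEEEproof}

\medskip
These proofs remain valid word for word if $\lambda=0$, and if $\PP_{m,n}$ is
replaced by a linear subspace both in $\Q_\Psi^+$ and in \eqref{eq:C}. This gives
the companion result \cite[Theorem~2]{AZF} as well.

\begin{theorem}\label{thm:sel}
Problem~\ref{pb:sel} has exactly one solution whenever its constraints are
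feasible.
\end{theorem}
\begin{IEEEproof}
Take $\lambda=0$ and
$\LL:=\{P\in\PP_{m,n}:\mathsf P_{\Omega_\tau}(P)=P\}$. For
$\Phi\in\mathcal S_m^+$ let $E_k:=\int e^{i\theta k}\Phi-\hat R_k$, so that
$E_{-k}=E_k^*$ and
$\int\tr[P(\Phi-\hat\Phi_n)]=\sum_{|k|\le n}\tr(P_k^\top E_k)$ for
$P\in\PP_{m,n}$. Thus \eqref{eq:mom} implies
\begin{equation}\label{eq:weak}
\int\tr(P\,\Phi)=g(P)\qquad\text{for all }P\in\LL .
\end{equation}
The converse holds when the $E_k$ are real, as the choice
$P_k=\mathsf P_{\Omega_\tau}(E_k)$ shows.

Applied to a feasible $\Phi$, \eqref{eq:weak} yields \eqref{eq:C} on $\LL$. Hence
$\J_\Psi$ has a minimizer $Q_o$ on $\Q_\Psi^+\cap\LL$, which is open in $\LL$.
The vanishing of the derivative at $Q_o$ is precisely \eqref{eq:weak} for
$\Phi_o:=(\Psi^{-1}+Q_o)^{-1}\in\mathcal S_m^+$. This function inherits from
$\Psi$ and $Q_o$ the symmetry
$\Phi_o(e^{-i\theta})=\overline{\Phi_o(e^{i\theta})}$. Its Fourier coefficients
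are therefore real, and it is feasible. For every feasible $\Phi$,
\eqref{eq:weak} with $P=Q_o$ gives
\[
\D(\Phi\|\Psi)-\D(\Phi_o\|\Psi)
=\D(\Phi\|\Phi_o)-\frac12\int\tr\big[Q_o(\Phi-\Phi_o)\big]
=\D(\Phi\|\Phi_o),
\]
which is positive unless $\Phi=\Phi_o$ a.e.
\end{IEEEproof}

\section{Sample Size and Regularity of the Prior}\label{sec:compl}
Nothing in this section is needed for the proofs above. We first show that
\eqref{eq:C} holds generically for a record length which depends on the degree of
the prior graph, and not on the number of nodes.

\begin{proposition}\label{prop:generic}
Let $\lambda>0$, and suppose that each node has at most $d$ neighbors in
$\Omega_\sigma$, not counting itself. If $N>d(2n+1)$, then \eqref{eq:C} holds for
Lebesgue-almost every record in $\RR^{mN}$. In particular, it holds with
probability one for a nondegenerate Gaussian sample.
\end{proposition}
\begin{IEEEproof}
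Let $Y:=N^{-1/2}\sum_{t=1}^N\mathsf y(t)e^{-i\theta t}$. The functions $YY^*$ and
$\hat\Phi_n$ have the same Fourier coefficients up to order $n$, so
$g(P)=\int Y^*PY+\lambda h_\sigma^\infty(P)$. If $P\ge0$ and $g(P)\le0$, both
terms vanish. Then $P$ is supported on $\Omega_\sigma$ and $PY=0$. Row $p$ of this
equation is a linear relation, with coefficients $(P_k)_{pq}$, among the functions
\begin{equation}\label{eq:family}
e^{-i\theta k}\,Y_q,\qquad |k|\le n,\quad (p,q)\in\Omega_\sigma .
\end{equation}
To conclude that $P=0$, it suffices that these functions be linearly independent
for each $p$.

Their Gram determinant is a polynomial in the data. Let $q_0,\dots,q_c$, with
$c\le d$, be the indices $q$ in \eqref{eq:family}, and choose a record whose
component $q_l$ is a unit impulse at time $1+l(2n+1)\le N$. The functions
\eqref{eq:family} are then nonzero multiples of distinct exponentials. So the
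polynomial is not identically zero, and its zero set has measure zero. The union
of these $m$ zero sets has measure zero too.
\end{IEEEproof}

\medskip
The proof of Theorem~\ref{thm:main} uses the prior only through \eqref{eq:prior}.
It therefore applies to non-rational priors with Lipschitz inverse, the
regularity assumed in \cite{GL}. H\"older continuity would not be enough.

\begin{example}
Let $m=1$, $n=0$ and $\Psi^{-1}=1+|\theta|^\alpha$ with $0<\alpha<1$, so that
$\Q_\Psi^+=(-1,\infty)$. If $\hat R_0\ge\int|\theta|^{-\alpha}$, then
\eqref{eq:C} holds, but
$\J_\Psi'(Q)=\hat R_0-\int(1+Q+|\theta|^\alpha)^{-1}>0$ for all $Q>-1$. There is
no minimizer.
\end{example}

\section{Conclusions}\label{sec:conc}
The existence of the link predictor of \cite{AZF} follows from the identity
\eqref{eq:radial} and the compactness of the set that it defines. The cost is
evaluated only inside its open domain, and the logarithm enters the existence
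proof only through its derivative. Since the regularizer is used only through its
convexity and positive homogeneity, Theorem~\ref{thm:main} holds with the same
proof for any seminorm in place of $h_\sigma^\infty$.

\end{document}
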